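# A short analysis of Bumb's rounding algorithm for the 2-level uncapacitated facility location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bumb reduced the maximization version of the two level uncapacitated facility location problem, with a shifted objective, to a special case of MAX SAT. She proved that independent rounding with parameter $\lambda=0.47$ earns in expectation at least $0.47$ times the value of the linear relaxation. We replace her case analysis by one second moment estimate. For the same algorithm and every $0<\lambda<1$, it gives the factor $\min\{\lambda,1-\lambda\}$, which is best possible relative to the relaxation. This contains her theorem and yields $1/2$ at $\lambda=1/2$.

**Key words:** facility location, satisfiability, randomized rounding, second moment method

**AMS Subject Classifications:** 68W25, 68W20, 90B80

## 1 Introduction

An instance of the two level uncapacitated facility location problem (two level UFLP) consists of hubs $i\in F$ with costs $f_i\ge 0$, transit facilities $j\in E$ with costs $e_j\ge0$, and clients $k\in D$. Serving $k$ through the pair $(i,j)$ earns $c_{ijk}$. One seeks nonempty sets $S_1\subseteq F$ and $S_2\subseteq E$ that maximize

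$$C(S_1,S_2)=\sum_{k\in D}\max_{(i,j)\in S_1\times S_2}c_{ijk}-\sum_{i\in S_1}f_i-\sum_{j\in S_2}e_j .$$

The optimum $C^*$ can be negative, so guarantees refer to the shifted objective $C-C_R$, where

$$C_R=\sum_{k\in D}\min_{(i,j)\in F\times E}c_{ijk}-\sum_{i\in F}f_i-\sum_{j\in E}e_j .$$

For one level, Ageev and Sviridenko [1] obtained the factor $0.828$ by passing to a satisfiability problem and rounding its linear relaxation. Bumb [2, 3] carried this approach over to two levels. Her main result [2, Theorem 1] says that her rounding algorithm has expected value at least $0.47$ times the optimum of the relaxation. The proof distinguishes three shapes of clauses, which it treats by the arithmetic-geometric mean inequality, concavity and monotonicity. It ends by numerically balancing four functions of a parameter $\lambda$, one of them a minimum over all clause sizes.

Zhang and Ye [9] later reached the factor $1/2$, for any number of levels, with a different algorithm. Indeed, if the algorithm may be changed, the satisfiability problem has an immediate $1/2$-approximation: one of the two constant assignments collects half of the total clause weight. We associate this observation with [9] and do not claim it. It does not prove Bumb's theorem, since her rounding can earn less than $0.47$ times the total weight (Remark 2). We have not consulted the full texts of [3] and [9], and the proof we compare with is the one in [2].

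In this note we prove Bumb's theorem for her own algorithm and relaxation. One estimate covers all clauses, regardless of shape or size, and no numerical optimization is needed. The estimate also improves the algorithm's guarantee to $1/2$.

Our tool is the classical weighted second moment bound for a union of events, due to Gallot [4] and Kounias [5] (see also [8, Section 2.2]). Dividing each indicator by its probability before weighting it is familiar from Lyons's work on percolation [6]. What we add is the observation that, with weights taken from the fractional solution, Bumb's rounding probabilities cancel exactly in the second moment estimate. No result from these papers is needed below.

## 2 The reduction from two level UFLP to MAX SAT SP

This section recalls the reduction of [1, 2]. It is used only in Corollary 2.

An instance of MAX SAT SP has variables $y_1,\dots,y_m,z_1,\dots,z_n\in\{0,1\}$, sets of pairs $I_1,\dots,I_L\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$, and nonnegative weights $w_l,u_i,v_j$. Let $t_l=\bigvee_{(i,j)\in I_l}(y_i\wedge z_j)$ be the truth value of the $l$-th clause. The goal is to maximize

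$$W=\sum_{l=1}^L w_lt_l+\sum_{i=1}^m u_i(1-y_i)+\sum_{j=1}^n v_j(1-z_j). \tag{1}$$

Given an instance of the two level UFLP, let $y,z$ be the incidence vectors of $S_1,S_2$, and put $u_i=f_i$ and $v_j=e_j$. For each client $k$, list the distinct values of $c_{ijk}$ as $\gamma_0<\dots<\gamma_h$. For $s=1,\dots,h$, create a clause with pair set $\{(i,j):c_{ijk}\ge\gamma_s\}$ and weight $\gamma_s-\gamma_{s-1}$.

If the best open pair for $k$ earns $\gamma_s$, the satisfied clauses of $k$ have total weight $\gamma_s-\gamma_0$. Summing over the clients gives

$$W=C(S_1,S_2)-C_R\qquad\text{whenever } S_1,S_2\neq\emptyset. \tag{2}$$

## 3 A second moment analysis of the algorithm for MAX SAT SP

The linear relaxation in [2] maximizes (1) over variables $x_{ij},y_i,z_j,t_l\in[0,1]$ subject to

$$t_l\le\sum_{(i,j)\in I_l}x_{ij},\qquad x_{ij}\le y_i,\qquad x_{ij}\le z_j\qquad\text{for all } l,i,j. \tag{3}$$

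We write $\widetilde C_{LP}$ for its optimum.

### The Algorithm

Fix $0<\lambda<1$ and put $\mu=1-\lambda$. Bumb's algorithm computes an optimal point $(\tilde x,\tilde y,\tilde z,\tilde t)$ of the relaxation. It then draws all $y_i,z_j\in\{0,1\}$ independently, with

$$\operatorname{Prob}(y_i=1)=p_i=\mu+\lambda\tilde y_i,\qquad \operatorname{Prob}(z_j=1)=q_j=\mu+\lambda\tilde z_j .$$

Let $C(\lambda)$ be the expected value of $W$.

**Theorem 1** *For every instance of MAX SAT SP and every $0<\lambda<1$,*

$$C(\lambda)\ge\min\{\lambda,1-\lambda\}\,\widetilde C_{LP}.$$

*In particular, $C(0.47)\ge0.47\,\widetilde C_{LP}$ and $C(1/2)\ge\frac12\widetilde C_{LP}$.*

### Proof

We have $\mathbb E[1-y_i]=\lambda(1-\tilde y_i)$ and $\mathbb E[1-z_j]=\lambda(1-\tilde z_j)$. By (1), it therefore suffices to show that $\mathbb E[t_l]\ge\mu\tilde t_l$ for each $l$.

By (3), we can scale down the numbers $\tilde x_\alpha$, $\alpha\in I_l$, to numbers $a_\alpha\in[0,\tilde x_\alpha]$ with sum $\tilde t_l\le1$. Define

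$$X_{(i,j)}=\frac{y_iz_j}{p_iq_j},\qquad X=\sum_{\alpha\in I_l}a_\alpha X_\alpha ,\qquad\text{so that}\qquad \mathbb E[X]=\tilde t_l .$$

Fix $\alpha=(i,j)\in I_l$ and put $r=\mu+\lambda a_\alpha=a_\alpha+\mu(1-a_\alpha)$. By (3), both $p_i$ and $q_j$ lie in $[r,1]$. Since $r\ge\mu$, we get $\mathbb E[X_\alpha^2]=1/(p_iq_j)\le 1/(\mu r)$. Any other pair $\beta$ shares at most one variable with $\alpha$, so independence gives $\mathbb E[X_\alpha X_\beta]\in\{1,\,1/p_i,\,1/q_j\}$, and each of these values is at most $1/r$. Hence

$$\mathbb E[X_\alpha X]\le\frac{a_\alpha}{\mu r}+\frac{1-a_\alpha}{r}=\frac1\mu .$$

Multiplying by $a_\alpha$ and summing over $\alpha$ yields $\mathbb E[X^2]\le\tilde t_l/\mu$.

Finally, $t_l\ge1-(1-\mu X)^2$, because the right side never exceeds $1$ and vanishes when $t_l=0$. Thus

$$\mathbb E[t_l]\ \ge\ \mathbb E[2\mu X-\mu^2X^2]\ \ge\ 2\mu\tilde t_l-\mu\tilde t_l\ =\ \mu\tilde t_l. \tag{4}$$

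This proves the theorem. ∎

The proof did not use optimality: it applies to any feasible point of the relaxation, with the value of that point in place of $\widetilde C_{LP}$. This lets us ensure an open facility on each level, as (2) requires. Moreover, the quadratic in (4) serves as a pessimistic estimator in the sense of Raghavan [7], so the rounding can be derandomized without computing the probability that a clause is satisfied.

**Corollary 2** *For every instance of the two level UFLP with rational data, the rounding yields a deterministic polynomial time algorithm that finds nonempty sets $S_1,S_2$ with*

$$C(S_1,S_2)-C_R\ge\tfrac12\,(C^*-C_R).$$

### Proof

For each pair $(i_0,j_0)$, solve the relaxation with the additional constraints $y_{i_0}=z_{j_0}=1$. Keep the pair and the point with the largest value $V$. An optimal solution of the two level UFLP opens some pair, so $V\ge C^*-C_R$ by (2).

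Round this point with $\lambda=1/2$. Then $p_{i_0}=q_{j_0}=1$, so we may treat $y_{i_0}$ and $z_{j_0}$ as the constant $1$. Let $\Phi(y,z)$ be obtained from (1) by replacing each $t_l$ with its quadratic $2\mu X-\mu^2X^2$. The proof of Theorem 1 shows that $W\ge\Phi$ for every assignment and that $\mathbb E[\Phi]\ge V/2$.

Since $\Phi$ is an explicit polynomial of degree at most four in independent $0$-$1$ variables, its conditional expectations can be computed in polynomial time. Fix the remaining variables one at a time, never decreasing the conditional expectation of $\Phi$. The final assignment opens $i_0$ and $j_0$ and satisfies $W\ge\Phi\ge V/2$. Now apply (2). ∎

### Remarks

**1.** The factor in Theorem 1 is best possible for every $\lambda$. If $u_1=1$ is the only nonzero weight, then $\widetilde C_{LP}=1$ and $C(\lambda)=\lambda$.

For the other bound, take $m=L=1$, $n\ge2$, $I_1=\{(1,1),\dots,(1,n)\}$, $w_1=1$, $u_1=1/n$ and all $v_j=0$. For fixed $y_1$, the best fractional value is $\min\{1,ny_1\}+(1-y_1)/n$. Hence $\tilde y_1=1/n$ and $\widetilde C_{LP}\ge1$. On the other hand, $C(\lambda)\le p_1+1/n\le1-\lambda+2/n$, and $n$ can be arbitrarily large.

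**2.** Bumb's theorem becomes false if $\widetilde C_{LP}$ is replaced by the total weight, which is the upper bound used in the argument with two constant assignments. Take $m=n=L=1$, $I_1=\{(1,1)\}$ and $w_1=u_1=v_1=1$. The total weight is $3$, and the fractional optimum has $\tilde y_1=\tilde z_1=0$. Thus $C(\lambda)=(1-\lambda)^2+2\lambda$, and $C(0.47)=1.2209<0.47\cdot3$.
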